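# Interquantile Commonality Can Beat the Root-n Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor in a linear quantile regression may have one slope over a range of quantile levels and a varying slope beyond it. Existing methods use this structure to reduce the variance of a root-$n$ estimator. We show that it can improve the rate itself. Suppose that the slope is constant on an unknown interval of levels, of length bounded below, and differs from its common value by at least $ct^k$ at small distances $t$ past the endpoint. Suppose also that the covariates have fixed dimension and a density bounded below on a cube, and that the conditional density is bounded above and below. Given these bounds and $k\ge1$, we construct an estimator of the common slope with risk $O(\min\{n^{-1/2},n^{-1/(2k-1)}\})$. An ordinary kink therefore gives the rate $1/n$. No continuity of the conditional density is needed. For small $c$ and $k\ne3/2$ the rate is minimax, even for an oracle that knows everything except the common slope, and we also determine the minimax rate for the endpoint. At $k=3/2$ the upper and lower bounds differ by at most a factor of order $(\log n)^{1/2}$.

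**Key Words:** Common slope; Minimax rate; Multiscale method; Nonregular estimation; Oracle; Quantile regression.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) lets the effect of a predictor depend on the quantile level, but the effect need not change at every level. Jiang, Wang and Bondell (2013) studied predictors whose slope is constant in one region of levels and varies in another. They set two goals: to find the region, and to use it to estimate the slope more accurately. For a fixed grid of levels, they showed that fused penalties recover the equalities among slopes and reproduce the root-$n$ normal limit of an estimator that is given those equalities.

Information has been pooled across levels in several other ways. Zou and Yuan (2008) summed the check losses when the slopes agree at all levels, and Zhao and Xiao (2014) studied optimal combinations. Yang and He (2012) expressed commonality through priors. Jiang, Bondell and Wang (2014) joined fusion with variable selection, and Szendrei, Bhattacharjee and Schaffer (2024) related it to non-crossing constraints. Chen et al. (2017) derived efficient scores for models specified at several levels. These works leave open how accurately the common slope and its region can be estimated by any method.

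In this work, we answer that question at the level of rates, for continuous covariates in fixed dimension and conditional densities bounded above and below. The answer depends on the order $k$ at which the slope leaves its common value. For $k>3/2$, commonality does not improve the root-$n$ rate. For $1\le k<3/2$, the optimal rate is $n^{-1/(2k-1)}$. The simulation model that Jiang et al. (2013) used to illustrate a partly constant slope has $k=1$, so its common slope can be estimated with error $O(1/n)$. We also obtain the optimal rate for the endpoint of the region. Our lower bounds require a small constant in the departure condition, and at $k=3/2$ they leave a logarithmic gap.

The exponent $1/(2k-1)$ is known from parametric families whose density has a jump or a cusp; see Chernoff and Rubin (1956), Prakasa Rao (1968) and Ibragimov and Has'minskii (1981). Hirano and Porter (2003) and Chernozhukov and Hong (2004) treated parametric regressions with a jump in the conditional density. Nonparametric work, such as Raimondo (1998), locates a singularity against a smoother background. Mallik et al. (2011) estimated the point where a regression function leaves a constant baseline.

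Our setting has neither a parametric likelihood nor a smoother background. The conditional density may jump on a dense set of levels, and a rough intercept can imitate the end of the region. We use instead a symmetry: a constant slope makes part of the distribution invariant under a translation. Because translations commute, a plane that lies too low and has the wrong slope cannot imitate the end of this invariance at every scale. We then show that the planes that imitate it down to a given scale form only a few clusters. This yields rates without the logarithmic factor of a scan.

Section 2 constructs the estimator, Section 3 states its properties and the lower bounds, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Proposed Method

### 2.1 Model Setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathcal X=[0,1]^p$. Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$. We identify $b\in\mathbb R^{p+1}$ with the plane $b(x)=b_0+\sum_lb_lx_l$ and put $\|b\|=\max_{\mathcal X}|b(x)|$, so that $|b_l|\le2\|b\|$. For a number $t$, the plane $b+t$ is $b$ raised by $t$.

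Let $\tau_0$ be the level of interest. Fix $\ell>0$ and an interval $T=[\tau_0-\ell,\tau_U]\subset(0,1)$ with $\tau_U\ge\tau_0+3\ell$. The model is

$$F\{\theta_\tau(x)\mid x\}=\tau,\qquad \theta_\tau(x)=\alpha(\tau)+\sum_{l=1}^p\beta_l(\tau)x_l,\qquad \tau\in T,\ x\in\mathcal X. \tag{1}$$

Nothing is assumed at levels outside $T$. Suppose that $\beta_1$ is constant on an unknown interval that contains $\tau_0$ and ends at $\tau^*$. The targets are the common slope $a=\beta_1(\tau_0)$ and the endpoint $\tau^*$. We estimate both through the plane $b^*=\theta_{\tau^*}$, which has $b_1^*=a$. A lower endpoint is handled by replacing $Y$ with $-Y$.

The construction uses constants $k,c,L,\pi_0,\gamma$ that are specified in Section 3. The first two describe how fast $\beta_1$ leaves $a$. The next two bound the densities, and $\gamma$ records optional smoothness.

### 2.2 Estimation by Translation Invariance

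Let $\mu(dx,dy)=dx\,F(dy\mid x)$ be the law that $(X,Y)$ would have under a uniform design. With $e_1$ the first coordinate vector, put

$$S_{g,\Delta}(x,y)=(x+\Delta e_1,\ y+g\Delta).$$

Just below $b^*$, the measure $\mu$ is invariant under $S_{a,\Delta}$. Just above $b^*$, it is not. We check invariance on *cells*

$$R(B,b,t)=\{(x,y):x\in B,\ b(x)<y\le b(x)+t\},$$

where $B\subset\mathcal X$ is a box. Cells are mapped to cells:

$$S_{g,\Delta}R(B,b,t)=R\{B+\Delta e_1,\ b+(g-b_1)\Delta,\ t\}. \tag{2}$$

To estimate $\mu$ we use balancing weights, in the spirit of Zubizarreta (2015). Let $\mathcal H$ consist of the intersections of a box in $\mathcal X$ with two half-spaces. Choose $w\in[0,1/\pi_0]^n$ to minimize

$$\operatorname{disc}(w)=\sup_{H\in\mathcal H}\Big|n^{-1}\sum_iw_iI(X_i\in H)-\operatorname{vol}(H)\Big|,$$

and set $\hat\mu(R)=n^{-1}\sum_iw_iI\{(X_i,Y_i)\in R\}$.

Divide $\mathcal X$ into *grid cubes* of side $h=1/64$. For a plane $b$, a scale $t$ and a measure $\nu$, define the imbalances below and above $b$ by

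$$I_t^-(b,\nu)=\sup_{R,\Delta}|\nu(R)-\nu(S_{b_1,\Delta}R)|,$$

$$I_t^+(b,\nu)=\min_B\big|\nu\{R(B,b,t)\}-\nu\{R(B+he_1,b,t)\}\big|.$$

The supremum is over cells $R$ and numbers $\Delta$ such that $R$ and its image both lie in $\{x\in\mathcal X,\ b(x)-28t\le y\le b(x)\}$. The minimum is over grid cubes $B$ with $B+he_1\subset\mathcal X$.

Put $\lambda(t)=\kappa t^k$, where $\kappa=ch^{p+1}/(7L^{k+1})$. We say that $b$ *passes at scale $t$* if

$$I_t^-(b,\hat\mu)\le2\lambda(t)\quad\text{and}\quad I_t^+(b,\hat\mu)\ge5\lambda(t). \tag{3}$$

The estimator is built from the lowest plane that passes over a range of scales.

### 2.3 Computation

Let $r_n=n^{-1/(4k)}$. Call a number *dyadic* if it is an integer power of 2, and let $\mathcal T_s$ be the set of dyadic numbers in $[s,r_n]$.

*Step 1.* Compute the usual quantile regression estimates $\tilde\theta_\tau$ at the levels $\tau_0+j/n$ in $[\tau_0,\tau_U-\ell/2]$. Put $\tilde a=\tilde\beta_1(\tau_0)$. Let $\tilde\tau$ be the first of these levels with $|\tilde\beta_1(\tau)-\tilde a|>n^{-1/3}$, or the last level if there is none. Put $\tilde b=\tilde\theta_{\tilde\tau}$.

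*Step 2.* For each dyadic $s\in[n^{-1/(2k-1)},r_n]$, the *candidates* are the planes $b\in n^{-2}\mathbb Z^{p+1}$ with

$$\|b-\tilde b\|\le r_n,\qquad |b_1-\tilde a|\le s^{k-1/2}.$$

Among the candidates that pass at every scale in $\mathcal T_s$, let $\hat b(s)$ be one that is lowest at the center of $\mathcal X$. If none passes, put $\hat b(s)=\tilde b$.

*Step 3.* Define

$$\eta(s)=\min(8s,\,2s^{k-1/2}),\qquad \zeta(s)=4s+4\{L^4\eta(s)/\kappa\}^{1/(k+1-\gamma)},$$

$$\mathcal E_s=\{b:\ |b_1-\hat b_1(s)|\le\eta(s),\ \|b-\hat b(s)\|\le\zeta(s)\}.$$

Starting from $\{\|b\|\le L\}$, intersect the sets $\mathcal E_s$ in decreasing order of $s$. Let $\hat b$ be a point in the last nonempty intersection, and set

$$\hat a=\hat b_1,\qquad \hat\tau=n^{-1}\sum_iI\{Y_i\le\hat b(X_i)\}.$$

The intersection rule follows Lepski (1990) and Goldenshluger and Nemirovski (1997). Step 2 is a finite but large search. Its purpose is to establish the attainable rates, and we make no claim about its practical performance.

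## 3 Asymptotic Properties

Fix $p$, $\pi_0\in(0,1]$, $L>1$, $c>0$, $k\ge1$ and $\gamma\in[1,\min(k,2)]$. Let $\mathcal P(k,\gamma)$ be the class of distributions that satisfy (1) and the following conditions.

(A1) $X$ has a density on $\mathcal X$ that is at least $\pi_0$.

(A2) $\|\theta_\tau\|\le L$ on $T$, and $(\tau'-\tau)/L\le\theta_{\tau'}(x)-\theta_\tau(x)\le L(\tau'-\tau)$ for all $x\in\mathcal X$ and $\tau<\tau'$ in $T$.

(A3) For some $\tau^*\in[\tau_0,\tau_U-\ell]$, the slope $\beta_1$ equals $a$ on $[\min(\tau_0,\tau^*-\ell),\tau^*]$, and

$$|\beta_1(\tau^*+t)-a|\ge ct^k,\qquad 0\le t\le\ell .$$

(A4) If $\gamma>1$, then $\theta_\tau$ has a derivative $\dot\theta_\tau$ in $\tau$, and $\|\dot\theta_\tau-\dot\theta_{\tau'}\|\le L|\tau-\tau'|^{\gamma-1}$ on $T$.

By (A2), the conditional density $f(y\mid x)$ lies between $1/L$ and $L$ over the modeled levels. Condition (A4) is empty when $\gamma=1$, which is the main case. Jiang et al. (2013) assume a density with a bounded derivative. That corresponds to $\gamma=2$ and forces $k\ge2$, so rates faster than root-$n$ arise here only when their condition fails at $\tau^*$.

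Throughout, $C$ denotes positive constants that depend only on the fixed quantities above and on $\tau_0,\ell,\tau_U$. All statements hold for $n$ exceeding such a constant. Define

$$\delta_n=\min\{n^{-1/2},\,n^{-1/(2k-1)}\},\qquad \epsilon_n=\max\{n^{-1/2},\,n^{-1/(2k-1)},\,\delta_n^{1/(k+1-\gamma)}\}.$$

### 3.1 The Common Slope

We begin with an oracle that is given the entire distribution except for the value of $a$.

**Proposition 1.** *Suppose that $c$ is small enough, depending on $k,\gamma,L$. Then $\mathcal P(k,\gamma)$ contains a family $Y=aX_1+Y^0$, with the law of $(X,Y^0)$ fixed, over which every estimator $\bar a$ satisfies*

$$\sup E|\bar a-a|\ge\delta_n/C\qquad\text{if }k\ne3/2 .$$

*If $k=3/2$, the same holds with $(n\log n)^{-1/2}$ in place of $\delta_n$.*

For $k\neq3/2$, the proposed estimator attains the oracle rate over the whole class.

**Theorem 1.** *Uniformly over $\mathcal P(k,\gamma)$, we have*

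*1. coverage: for every dyadic $s\in[n^{-1/(2k-1)},r_n]$,*

$$P(b^*\notin\mathcal E_s)\le C\exp(-ns^{2k-1}/C)+Cn^{-2};$$

*2. risk:*

$$E|\hat a-a|\le C\delta_n,\qquad E\|\hat b-b^*\|\le C\{n^{-1/(2k-1)}+\delta_n^{1/(k+1-\gamma)}\}.$$

Part 1 also gives confidence intervals for $a$ of length $O(\delta_n)$, with any prescribed coverage below one uniformly over the class.

### 3.2 The Endpoint of the Region

**Proposition 2.** *Suppose that $c$ is small enough, depending on $k,\gamma,L$. Then every estimator $\bar\tau$ satisfies*

$$\sup_{\mathcal P(k,\gamma)}E|\bar\tau-\tau^*|\ge\epsilon_n/C\qquad\text{if }k\ne3/2 .$$

*If $k=3/2$, the same holds after replacing $\delta_n$ by $(n\log n)^{-1/2}$ in the definition of $\epsilon_n$.*

**Theorem 2.** *Uniformly over $\mathcal P(k,\gamma)$, we have $E|\hat\tau-\tau^*|\le C\epsilon_n$.*

Table 1 lists the resulting minimax rates for the two extreme amounts of smoothness.

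*Table 1: Minimax rates for small $c$, with $k_0=(1+\sqrt{17})/4\approx1.28$.*

| Order of departure | Slope, any $\gamma$ | Endpoint, $\gamma=1$ | Endpoint, $\gamma\ge\min(k,3/2)$ |
|---|---|---|---|
| $1\le k\le k_0$ | $n^{-1/(2k-1)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $k_0<k<3/2$ | $n^{-1/(2k-1)}$ | $n^{-1/\{k(2k-1)\}}$ | $n^{-1/2}$ |
| $k>3/2$ | $n^{-1/2}$ | $n^{-1/(2k)}$ | $n^{-1/(2k-1)}$ |

With smooth coefficients, the slope and the endpoint exchange rates at $k=3/2$. With rough coefficients, a change in the intercept combined with a small slope error can displace the apparent endpoint. Roughness can therefore slow the estimation of $\tau^*$, although it has no effect on the rate for $a$.

### 3.3 Unknown Order of Departure

Let $M_n=C_0\log\log n$. For each dyadic $s\in[M_n/n,(M_n/n)^{1/2}]$, define $k(s)\in[1,3/2]$ by $ns^{2k(s)-1}=M_n$. Compute $\hat b(s)$ using $k=k(s)$, and form the interval $\hat b_1(s)\pm8s$. Starting from $\tilde a\pm(M_n/n)^{1/2}$, intersect these intervals in decreasing order of $s$. Let $\hat a^\dagger$ lie in the last nonempty intersection.

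**Theorem 3.** *If $C_0$ is large enough, then with probability tending to one, uniformly over $k\ge1$ and $\mathcal P(k,1)$,*

$$|\hat a^\dagger-a|\le32\min\{(M_n/n)^{1/2},\ (M_n/n)^{1/(2k-1)}\}.$$

This estimator does not use $k$, but it still uses $c$, $L$, $\ell$ and $\pi_0$.

## 4 Examples

**Example 1.** In Example 2 of Jiang et al. (2013), $X$ is uniform on $[0,1]$ and $\alpha(\tau)=\Phi^{-1}(\tau)$. The slope is $3$ for $\tau\ge0.49$ and $3+15\{\Phi^{-1}(\tau)-\Phi^{-1}(0.49)\}$ below. After replacing $Y$ by $-Y$, conditions (A1)–(A3) hold with $k=1$ and suitable constants. The slope at any fixed level above $0.49$ can thus be estimated with risk $O(1/n)$.

**Example 2.** The gain extends to other predictors. If $k=1$, Theorem 1 gives $E\|\hat b-b^*\|=O(1/n)$. Any other slope that is constant on an interval containing $\tau^*$ equals the corresponding coordinate of $b^*$ there. In particular, a kink in one coefficient makes every pure location effect in the model estimable at rate $1/n$.

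**Example 3.** Some richness of the design is necessary. Let $p=1$ and replace (A1) by $P(X=0)=P(X=1)=1/2$. Then, for small $c$ and every $k$, the minimax risk for $a$ is at least $n^{-1/2}/C$. The proof is at the end of the Appendix.

## Appendix

In Sections A.1–A.3, all constants can be chosen uniformly over $k\in[1,3/2]$ when $\gamma=1$.

### A.1 Stochastic Bounds

We use two standard results.

First, for a Vapnik–Chervonenkis (VC) class of sets $A$, points $z_1,\dots,z_m$, bounded weights $w_i$ and independent random signs $\varepsilon_i$,

$$E\sup_A\Big|\sum_{i\le m}\varepsilon_iw_iI(z_i\in A)\Big|\le C\sqrt m; \tag{4}$$

see van der Vaart and Wellner (1996, Sections 2.2 and 2.6). By symmetrization and the bounded differences inequality, the uniform deviation of a boundedly weighted empirical mean over such a class exceeds $y$ with probability at most $C\exp(-ny^2/C)$. Half-spaces, cells and $\mathcal H$ are VC classes.

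Second, let $W$ be a supremum of sums of independent centered variables bounded by one, and let $\sigma^2$ bound the variances of the sums. Klein and Rio (2005) proved that

$$P(W\ge EW+y)\le\exp\{-y^2/(2\sigma^2+4EW+3y)\}. \tag{5}$$

**Lemma 1.** *For $0<y\le\ell/(2L)$, we have $P(\max_\tau\|\tilde\theta_\tau-\theta_\tau\|>y)\le C\exp(-ny^2/C)$, where the maximum is over the levels in Step 1.*

*Proof.* Let $Z_i=(1,X_i^T)^T$. A subgradient of the mean check loss at $b$ is

$$G_n(b)=n^{-1}\sum_iZ_i[I\{Y_i\le b(X_i)\}-\tau].$$

Let $\xi$ be the supremum of $|G_n(b)-EG_n(b)|$ over $b$ and $\tau$. It satisfies the tail bound stated after (4). If $\|u\|=y$, then (A1) and (A2) give

$$u^TG_n(\theta_\tau+u)\ge L^{-1}Eu(X)^2-Cy\xi\ge y^2/C-Cy\xi .$$

This is positive when $\xi<y/C^2$. Convexity then places every minimizer within distance $y$ of $\theta_\tau$. ∎

The reciprocals of the design density at the $X_i$ are admissible weights, and they estimate $\operatorname{vol}(H)$ without bias. Hence the event

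$$\Omega=\{\operatorname{disc}(w)\le n^{-1/2}\log n\}$$

has probability at least $1-Cn^{-2}$. It depends only on the covariates.

Let $N(u,t)$ be the supremum of $|\hat\mu(R)-\mu(R)|$ over cells contained in the slab $\{|y-u(x)|\le56t\}$.

**Lemma 2.** *There is a constant $M_0$ with the following property. Suppose that $t\le r_n$, that $nt^{2k-1}\ge M_0$, and that $u$ is a fixed plane with $\|u-b^*\|\le t^{3/5}$. Then, on $\Omega$,*

$$P\{N(u,t)>\lambda(t)/2\mid X_1,\dots,X_n\}\le\exp(-nt^{2k-1}/C).$$

*Proof.* The slab lies within the modeled range of levels. For a cell $R=R(B,b,t')$ in the slab,

$$P\{(x,Y)\in R\mid X=x\}=\int_TI(x\in H_\tau)\,d\tau,\qquad H_\tau=\{x\in B:0<\theta_\tau(x)-b(x)\le t'\}.$$

The set $H_\tau$ belongs to $\mathcal H$. By (A2), it is empty unless $|\tau-\tau^*|\le L(56t+t^{3/5})$. The conditional bias of $\hat\mu(R)$ is therefore at most

$$Ct^{3/5}n^{-1/2}\log n\le Cr_n^{1/10}(\log n)(t/n)^{1/2}\le\lambda(t)/4 .$$

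The conditional expected number of observations in the slab is at most $112Lnt$. Symmetrize, and apply (4) to those observations. The supremum of $n|\hat\mu(R)-E\{\hat\mu(R)\mid X_1,\dots,X_n\}|$ then has conditional mean at most $C(nt)^{1/2}$. This is at most $n\lambda(t)/8$ if $M_0$ is large. The variances are at most $Cnt$. Inequality (5), with a deviation of $n\lambda(t)/8$, completes the proof. ∎

### A.2 Geometry of the Region

Let $\mathcal F=\{(x,y):x\in\mathcal X,\ \theta_{\tau^*-\ell}(x)<y\le b^*(x)\}$. By (A3), $F(y+a\Delta\mid x+\Delta e_1)=F(y\mid x)$ whenever $(x,y)\in\mathcal F$ and $x+\Delta e_1\in\mathcal X$. Thus

$$\mu(S_{a,\Delta}R)=\mu(R)\quad\text{if }R\subset\mathcal F\text{ and }S_{a,\Delta}R\subset\mathcal X\times\mathbb R. \tag{6}$$

All cells below lie within vertical distance $Cr_n$ of $b^*$. Such a cell is contained in $\mathcal F$ as soon as it lies under $b^*$.

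**Lemma 3.** *For $t\le r_n$, we have $I_t^+(b^*,\mu)\ge7\lambda(t)$.*

*Proof.* Let $x'=x+he_1$, $u=F\{b^*(x)+t\mid x\}$ and $u'=F\{b^*(x')+t\mid x'\}$. Both levels lie in $[\tau^*+t/L,\tau^*+Lt]$. Subtracting the equations $\theta_u(x)=b^*(x)+t$ and $\theta_{u'}(x')=b^*(x')+t$ gives

$$\theta_u(x)-\theta_{u'}(x)=h\{\beta_1(u')-a\}.$$

By continuity and (A3), $\beta_1-a$ has one sign on $(\tau^*,\tau^*+\ell]$. So the sign of $u-u'$ does not depend on $x$, and $|u-u'|\ge hc(t/L)^k/L$. Integrate over a grid cube. ∎

Call $b$ a *$t$-corner* if $I_t^-(b,\mu)\le3\lambda(t)$ and $I_t^+(b,\mu)\ge4\lambda(t)$. Comparing with (3) shows that

$$b\text{ passes at }t,\quad \|b-u\|\le28t,\quad N(u,t)\le\lambda(t)/2\quad\Longrightarrow\quad b\text{ is a }t\text{-corner}. \tag{7}$$

Call $b$ *low* if $\|b-b^*\|\le2r_n$ and $b\le b^*$ at the center of $\mathcal X$. For a low plane, put $\delta(b)=|b_1-a|$ and $D(b)=\|b-b^*\|$, so that $D(b)\ge\delta(b)/2$. Let $K(b)=\prod_lK_l$, where $K_l=[3/4,1]$ if $b_l\le b_l^*$ and $K_l=[0,1/4]$ otherwise.

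On a cube with center $z$ and side $\rho$, an affine function $q$ has $\max|q|=|q(z)|+(\rho/2)\sum_{l\ge1}|q_l|$. Consequently, there is a corner subcube of side $\rho/4$ on which $q$ has one sign and $|q|$ is at least half this maximum. Applied to $b^*-b$, this gives

$$b\le b^*-D(b)/2\quad\text{on }K(b). \tag{8}$$

**Lemma 4.** *Let $b$ and $b'$ be low, and let $0<t\le r_n$.*

*(a) If $b$ is a $t$-corner and $t\le D(b)/2$, then $t^{k+1-\gamma}\le L^4\delta(b)/\kappa$.*

*(b) If $\delta(b)/8\le t\le\delta(b)/4$, then $b$ is not a $t$-corner.*

*(c) Suppose that $K(b)=K(b')$, and that $\delta(b)$ and $\delta(b')$ are positive and within a factor 2 of each other. If $\|b-b'\|/28\le t\le\|b-b'\|/14$, then $b$ and $b'$ are not both $t$-corners.*

*Proof.* For (a) and (b), choose grid cubes $B$ and $B'=B+he_1$ in $K(b)$. Put $R=R(B,b,t)$ and $R'=R(B',b,t)$. In both cases $t\le D(b)/2$, so (8) puts $R$ and $R'$ in $\mathcal F$.

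(a) Let $e=(a-b_1)h$. By (2) and (6), $\mu(R)=\mu\{R(B',b+e,t)\}$. Hence

$$\mu(R)-\mu(R')=\int_{B'}\int_0^e\big[f\{b(x)+y+t\mid x\}-f\{b(x)+y\mid x\}\big]\,dy\,dx .$$

The integrand is at most $L^4t^{\gamma-1}$ in absolute value. For $\gamma=1$ this follows from (A2). For $\gamma>1$ it follows from (A2), (A4) and $f\{\theta_\tau(x)\mid x\}=1/\dot\theta_\tau(x)$. Therefore $4\kappa t^k\le L^4\delta(b)t^{\gamma-1}$.

(b) Take $\Delta=-1/2$ if $b_1<a$ and $\Delta=1/2$ if $b_1>a$. Then $K(b)+\Delta e_1\subset\mathcal X$. By (2), $S_{a,\Delta}$ maps $R$ and $R'$ to

$$R\{B+\Delta e_1,\ b-\delta(b)/2,\ t\}\quad\text{and}\quad R\{B'+\Delta e_1,\ b-\delta(b)/2,\ t\}.$$

By (6), their masses are unchanged. The new cells lie between $b-4t$ and $b$, and the second is the image of the first under $S_{b_1,h}$. Hence $I_t^+(b,\mu)\le I_t^-(b,\mu)$, which is impossible for a $t$-corner.

(c) Let $d=\|b-b'\|$. Each point of $\mathcal X$ is within $7/8$ of the center of $K(b)$ in every coordinate. The formula for $\max|q|$ therefore gives $\max_{K(b)}|b-b'|\ge d/7$. After exchanging $b$ and $b'$ if necessary, we have $b'-b\ge d/14$ on a corner subcube $K'$ of $K(b)$ of side $1/16=4h$.

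Choose a grid cube $B\subset K'$ with the smallest first coordinate, and put $R=R(B,b,t)$. On $K'$ we have $b'-28t\le b$ and $b+t\le b'\le b^*$. Thus $R$ lies between $b'-28t$ and $b'$, and $S_{b_1,h}R\subset\mathcal F$.

Since $K(b)=K(b')$, the numbers $b_1-a$ and $b_1'-a$ have the same sign. So

$$\Delta=h(b_1-a)/(b_1'-a)\in[h/2,2h],\qquad S_{b_1',\Delta}=S_{a,\Delta-h}\circ S_{b_1,h}.$$

Also $B+\Delta e_1\subset K'$. By (6), $\mu(S_{b_1',\Delta}R)=\mu(S_{b_1,h}R)$. The map $S_{b_1',\Delta}$ preserves height relative to $b'$, and therefore

$$I_t^+(b,\mu)\le|\mu(R)-\mu(S_{b_1,h}R)|=|\mu(R)-\mu(S_{b_1',\Delta}R)|\le I_t^-(b',\mu).$$

This is impossible if both planes are $t$-corners. ∎

### A.3 Proofs of Theorems 1–3

**Proof of Theorem 1, part 1.** By enlarging $C$, we may assume that $ns^{2k-1}\ge M_0$.

*Step 1: clustering the false planes.* This step is needed only for $k<3/2$, and it does not involve the data. Consider the inequality

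$$D(b)\le\max\big[4s,\ 4\{L^4\delta(b)/\kappa\}^{1/(k+1-\gamma)}\big]. \tag{9}$$

For each of the $2^p$ corner cubes $K$ and each $j\ge0$, let $\mathcal B_{K,j}$ be the set of low planes that satisfy (9), have $K(b)=K$, and have $2^{j+3}s\le\delta(b)<2^{j+4}s$.

For $b\in\mathcal B_{K,j}$, let $t(b)$ be the largest $t\in\mathcal T_s$ for which $b$ is not a $t$-corner. There is a dyadic number in $[\delta(b)/8,\delta(b)/4]\subset[2^js,r_n]$. So Lemma 4(b) shows that $t(b)$ exists and is at least $2^js$.

In each nonempty $\mathcal B_{K,j}$, choose a plane $u_{K,j}$ that minimizes $t(\cdot)$. We claim that

$$\|b-u_{K,j}\|\le28\,t(b)\qquad\text{for all }b\in\mathcal B_{K,j}. \tag{10}$$

If not, let $d=\|b-u_{K,j}\|\le4r_n$ and take a dyadic $t\in[d/28,d/14]$. Then $t\in\mathcal T_s$ and $t>t(b)\ge t(u_{K,j})$. Both planes are thus $t$-corners, contrary to Lemma 4(c).

By (9) and $k<3/2$, we also have $D(u_{K,j})\le Ct^{2/3}\le t^{3/5}$ for every $t\in\mathcal T_{2^js}$. So Lemma 2 applies to $u_{K,j}$ at these scales.

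*Step 2: the good event.* Consider the event on which

- $\max_\tau\|\tilde\theta_\tau-\theta_\tau\|\le\min(n^{-1/3},s^{k-1/2})/8$;
- $N(b^*,t)\le\lambda(t)/2$ for all $t\in\mathcal T_s$;
- if $k<3/2$, $N(u_{K,j},t)\le\lambda(t)/2$ for all the planes $u_{K,j}$ and all $t\in\mathcal T_{2^js}$.

At the scale $t=2^ms$, at most $1+2^p(m+1)$ planes are involved. By Lemmas 1 and 2, the event fails with probability at most

$$Cn^{-2}+C\sum_{m\ge0}(m+1)\exp(-2^mns^{2k-1}/C),$$

which is bounded as the theorem requires. We work on this event from now on.

*Step 3: the plane $\hat b(s)$ is low.* Every pilot slope has error at most $n^{-1/3}/4$. By (A3),

$$\tau^*<\tilde\tau\le\tau^*+(2n^{-1/3}/c)^{1/k}+1/n .$$

Hence $\|\tilde b-b^*\|\le Cn^{-1/(3k)}=o(r_n)$. Also $|\tilde a-a|\le s^{k-1/2}/4$. Every candidate therefore has $\|b-b^*\|\le2r_n$ and $|b_1-a|\le2s^{k-1/2}$.

Round each coordinate of $b^*$ down to a multiple of $n^{-2}$, and call the result $b^\circ$. This is a candidate, with $b^\circ\le b^*$ on $\mathcal X$ and $\|b^\circ-b^*\|\le Cn^{-2}$. Moving the top and bottom of a cell vertically by at most $y$ changes its mass by at most $2Ly$. So (6) and Lemma 3 give

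$$I_t^-(b^\circ,\mu)\le Cn^{-2}\le\lambda(t),\qquad I_t^+(b^\circ,\mu)\ge7\lambda(t)-Cn^{-2}\ge6\lambda(t)$$

for $t\in\mathcal T_s$, where we used $\lambda(t)\ge\kappa/n$. Since $N(b^*,t)\le\lambda(t)/2$, the plane $b^\circ$ passes at all these scales. As $\hat b(s)$ is the lowest candidate that does so, it is low.

*Step 4: conclusion.* Write $b=\hat b(s)$. If $D(b)\ge4s$, take a dyadic $t\in[D(b)/4,D(b)/2]$, which belongs to $\mathcal T_s$. By (7) with $u=b^*$, the plane $b$ is a $t$-corner, and Lemma 4(a) gives (9). If $D(b)<4s$, then (9) is immediate.

If $k\ge3/2$, we already have $\delta(b)\le2s^{k-1/2}=\eta(s)$. Let $k<3/2$, and suppose that $\delta(b)\ge8s$. Then $b$ lies in some $\mathcal B_{K,j}$. By (10), we may apply (7) with $u=u_{K,j}$ and $t=t(b)$. It shows that $b$ is a $t(b)$-corner, contrary to the definition of $t(b)$.

Thus $\delta(b)\le\eta(s)$ in all cases. By (9), $D(b)\le\zeta(s)$, and so $b^*\in\mathcal E_s$. ∎

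**Proof of Theorem 1, part 2.** Let $s_0$ be the smallest scale used, and let $s_m=2^ms_0\le r_n$. If $b^*\in\mathcal E_s$ for all $s\in\mathcal T_{s_m}$, then $\hat b\in\mathcal E_{s_m}$. In that case

$$|\hat a-a|\le2\eta(s_m)\le2^{mk+1}\eta(s_0),\qquad \|\hat b-b^*\|\le2\zeta(s_m)\le2^{mk+1}\zeta(s_0).$$

By part 1, this fails with probability at most $C\exp(-2^m/C)+Cn^{-2}\log n$. At the largest scale it fails with probability at most $Cn^{-2}$, because $nr_n^{2k-1}\ge n^{1/2}$. Both losses are bounded by $4L$. Summing over $m$ bounds the two risks by $C\eta(s_0)$ and $C\zeta(s_0)$, up to a negligible term $Cn^{-2}\log^2n$. These have the stated orders. ∎

**Proof of Theorem 2.** Let $G(b)=P\{Y\le b(X)\}$. By (4), $E|\hat\tau-G(\hat b)|\le Cn^{-1/2}$. By (A2), $|G(b)-\tau^*|\le L\|b-b^*\|$ when $\|b-b^*\|\le\ell/L$. For all other $b$, the same bound holds trivially with $L/\ell$ in place of $L$. Now apply Theorem 1. ∎

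**Proof of Theorem 3.** Put $s^*=(M_n/n)^{1/(2k-1)}$. If $s\ge s^*$, then $k(s)\ge k$, and so $\mathcal P(k,1)\subset\mathcal P\{k(s),1\}$. By Lemma 1 and Theorem 1, the initial interval and all intervals with $s\ge s^*$ contain $a$, except with probability at most

$$C(\log n)\{\exp(-M_n/C)+n^{-2}\}.$$

This tends to zero if $C_0$ is large. Outside the exceptional event, the error is at most $2(M_n/n)^{1/2}$. If $2s^*\le(M_n/n)^{1/2}$, some scale in $[s^*,2s^*]$ is used, and the error is also at most $32s^*$. Otherwise $2(M_n/n)^{1/2}\le4s^*$. ∎

### A.4 Proofs of the Lower Bounds

We use the two-point bound (Tsybakov, 2009, Chapter 2). If $\chi^2(\tilde P,P)\le C/n$, then under one of the two laws every estimator has expected absolute error at least a constant times the difference between the two parameter values.

Choose $0<v_0<\min T$ and $\max T<v_1<1$. Let $V$ have density $q$ equal to $1$ on $[v_0,v_1]$, to $\exp\{(v-v_0)/v_0\}$ on the left, and to $\exp\{-(v-v_1)/(1-v_1)\}$ on the right. Then $\log q$ is Lipschitz, and $P(V\le v)=v$ on $[v_0,v_1]$. Let $X$ be uniform and independent of $V$, and put

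$$Y=Q(V\mid X),\qquad Q(v\mid x)=\alpha(v)+x_1\beta(v),$$

where $Q'=\partial Q/\partial v\in[1/L,L]$ on $\mathbb R$. This law satisfies (1).

Suppose that $|Q-\tilde Q|\le\varepsilon\le1$, and define $\tilde v$ by $\tilde Q(\tilde v\mid x)=Q(v\mid x)$. Then $|\tilde v-v|\le L\varepsilon$. The likelihood ratio is $\{q(\tilde v)/q(v)\}\{Q'(v\mid x)/\tilde Q'(\tilde v\mid x)\}$, and hence

$$\chi^2(\tilde P,P)\le C\varepsilon^2+C\sup_x\int\{\tilde Q'(\tilde v\mid x)-Q'(v\mid x)\}^2dv. \tag{11}$$

Say that a function $g$ has *order $k$* if it vanishes on $(-\infty,0)$, is locally absolutely continuous on $(0,\infty)$, is constant on $[1,\infty)$, and satisfies $|g(z)|\le Cz^{k-1}$ and $|g'(z)|\le Cz^{k-2}$ on $(0,1)$. For fixed $A$ and small $\delta$, splitting the integral at $|z|=2A\delta$ gives

$$\int\sup_{|y|\le A\delta}|g(z+y)-g(z)|^2dz\le C\phi(\delta),\qquad \phi(\delta)=\delta^{2k-1}+\delta^2\int_\delta^1z^{2k-4}dz. \tag{12}$$

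From now on, take $\delta=\delta_n$ if $k\ne3/2$, and $\delta=(n\log n)^{-1/2}$ if $k=3/2$. In both cases $\delta^2+\phi(\delta)\le C/n$.

Write $z=v-\tau_0-\ell$ and $c'=2^kc$. Let $\psi(z)=z_+^k$ for $z\le1$, continued along its tangent for $z>1$. Then $\psi'$ has order $k$. The *base model* is $\alpha=z$, $\beta=c'\psi(z)$. It belongs to $\mathcal P(k,\gamma)$ for small $c$, and its endpoint is at $z=0$.

**Proof of Proposition 1.** Compare the base model with $\tilde\alpha=\alpha$, $\tilde\beta=\beta+\delta$. Here $\tilde Q'=Q'$ as functions, so (11) and (12) give $\chi^2\le C/n$. The common slopes differ by $\delta$. ∎

**Proof of Proposition 2.** We give one pair of laws for each term in $\epsilon_n$.

*First term.* In the base model, move mass $n^{-1/2}$ from $\{V>v_1\}$ to $\{V<v_0\}$ by rescaling $q$ on these two sets. This replaces $\theta_\tau$ by $\theta_{\tau-n^{-1/2}}$, so it moves the endpoint by $n^{-1/2}$. A direct calculation gives $\chi^2\le C/n$.

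For the other two terms, let $\chi_1$ and $\chi_2$ be nonnegative, equal to $z_+^k$ for $z\le2$, and twice continuously differentiable on $(0,\infty)$. Let $\chi_1$ vanish on $[3,\infty)$, and let $\chi_2$ be nondecreasing and constant on $[3,\infty)$. For small $D$ and $j\in\{1,2\}$, put

$$m(z)=c'D^k\chi_j(z/D),\qquad \beta=m(z)+c'\psi(z-D).$$

This slope vanishes for $z\le0$. It is at least $c'z^k$ on $[0,2D]$ and at least $c'(z/2)^k$ on $[2D,1]$. So it satisfies (A3) with endpoint $z=0$.

Uniformly in $D$, the function $m'$ has order $k$ and is bounded by $Cc'$. If $\gamma>1$, its Hölder constant of order $\gamma-1$ is at most $Cc'D^{k-\gamma}\le Cc'$. Here $C$ does not depend on $c$.

*Second term.* Take $j=1$, $D=n^{-1/(2k-1)}$, $\alpha=\tilde\alpha=z$ and $\tilde\beta=c'\psi(z-D)$. For small $c$, both laws are in the class, and their endpoints differ by $D$. The functions $Q$ and $\tilde Q$ agree outside $0\le z\le3D$. Inside that interval they differ by $O(D^k)$, and both derivatives equal $1+O(D^{k-1})$. By (11), $\chi^2\le CD^{2k-1}=C/n$.

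*Third term.* Take $j=2$ and $D=\delta^{1/(k+1-\gamma)}\ge\delta$. Let $\tilde\alpha=\alpha$ vanish at $z=0$, with

$$\alpha'=1+m(z)/\delta=1+c'D^{\gamma-1}\chi_2(z/D),$$

and put

$$\tilde\beta=\beta-\delta\alpha'=-\delta+c'\psi(z-D).$$

We have $0\le\alpha'-1\le Cc'$, and the Hölder constant of $\alpha'$ of order $\gamma-1$ is at most $Cc'$. Both laws are therefore in the class for small $c$. Their endpoints differ by $D$, and $|Q-\tilde Q|\le C\delta$.

With $e=x_1\delta$, the difference $\tilde Q'(\tilde v\mid x)-Q'(v\mid x)$ equals

$$\{\alpha'(\tilde v)-\alpha'(v+e)\}+\frac1\delta\int_0^e\{m'(z+y)-m'(z)\}\,dy+x_1\{\tilde\beta'(\tilde v)-\tilde\beta'(v)\}.$$

By (12), the squares of the last two terms have integrals at most $C\phi(\delta)$.

The first term vanishes unless $|z|\le CD$. On that range, $|\beta'|\le CD^{k-1}$ and $|\alpha''|\le CD^{k-1}/\delta\le C/D$. Moreover,

$$\tilde Q(v+e\mid x)-Q(v\mid x)=\alpha(v+e)-\alpha(v)-e\alpha'(v+e)+x_1\{\beta(v+e)-\beta(v)\},$$

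which is $O(\delta D^{k-1})$ there. Hence $|\tilde v-v-e|\le C\delta D^{k-1}$, and the first term is $O(\delta D^{k-2})$. Its square has integral at most $C\delta^2D^{2k-3}$. Since $\delta\le D\le1$, this is at most $C(\delta^{2k-1}+\delta^2)$. By (11), $\chi^2\le C/n$. ∎

**Proof for Example 3.** Use the base model with $X\in\{0,1\}$, and compare it with $\tilde Q=Q+n^{-1/2}(1-x)$. The common slopes differ by $n^{-1/2}$. The conditional laws agree at $x=1$. At $x=0$ they are translates of $q$ at distance $n^{-1/2}$ from each other. Since $\log q$ is Lipschitz, $\chi^2\le C/n$. ∎
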